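\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}

\newcommand{\ceiling}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Trading Rounds for Volume in Synchronous,\\
  One-ported Irregular Allgather}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Tr\"aff (2022) solves the irregular allgather problem for $m$ units
  of data on $p$ fully connected, $1$-ported processors in time $\beta
  m+2\sqrt{(q-1)\alpha\beta m}+\alpha(q-1)$, $q=\ceiling{\log_2 p}$,
  however the data are distributed. We study how far this can be
  improved for each given distribution, assuming synchronous rounds,
  linear communication costs and arbitrarily divisible data. Let
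  processor $r$ contribute $m_r$ units, and let $K(W)$ be the number of
  iterations of $x\mapsto W+\sum_r\min(m_r,x)$ needed to get from $0$
  to at least $\max_r m_r$. For $p\geq 6$ and at most $p/3$
  contributing processors, we prove for every $W>0$ that
  $\Theta(qK(W))$ rounds are necessary and sufficient for
  communication volume $m+W$. With at most $p/q$ contributors, the
  optimum is $(1\pm O(q^{-1/2}))qK(W)\pm O(q)$. The two bounds hold for
  any number of contributors when $W\geq 3m/p$ and $W\geq
  2q^{3/2}m/p$, respectively. It follows that the square-root term is
  needed only for problems that are close to a broadcast. If no
  processor holds more than a fixed fraction $c<1$ of the data, time
  $\beta m+O(\alpha\log p\,\log(2+\beta m/\alpha))$ suffices, and as
  $m$ grows, an overhead of this order is necessary already for two
  equal contributors. The constants are large, and no practical
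  speed-up is claimed.
\end{abstract}

\section{Introduction}

Each of $p$ processors holds some data, $m_r$ units in the case of
processor $r$, and all processors are to end up with all $m=\sum_r
m_r$ units. This is the \emph{irregular allgather} problem, known in
MPI as \textsf{MPI\_Allgatherv}. We call processor $r$ a \emph{source}
if $m_r>0$. The network is fully connected, and communication proceeds
in synchronous rounds in which a processor may send one message and
receive one message. A round whose longest message has $b$ units takes
time $\alpha+\beta b$. A schedule with $R$ rounds thus takes time
$\alpha R+\beta V$, where the \emph{volume} $V$ is the sum of the
round sizes~\cite{Bruck97}. With $q=\ceiling{\log_2 p}$, we always have
$R\geq q$, and $V\geq m$ unless all processors are sources. The
question is how closely both bounds can be approached at the same
time.

The two extreme distributions have been studied for a long time. When
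all $m_r$ are equal, $q$ rounds and the least possible volume
$(p-1)m/p$ are attained together~\cite{Bruck97}. With a single source,
the problem is broadcasting. Here $n$ blocks can be broadcast in
$n-1+q$ rounds~\cite{JohnssonHo89,BarNoy00,TraffRipke08}, and the best
$n$ gives, up to rounding, the time
\begin{equation}
  \label{eq:traff}
  \beta m+2\sqrt{(q-1)\alpha\beta m}+\alpha(q-1).
\end{equation}
The trade-off between rounds and volume for broadcasting was studied
by Beauquier, Delmas and P\'erennes~\cite{Beauquier01}, and we do not
claim the single-source case as new.

For general distributions, a pipelined ring algorithm with at least
$p-1$ rounds was given in~\cite{Traff10}. Tr\"aff~\cite{Traff22}
observed that round-optimal broadcasts on a circulant graph can be run
from all roots at once, and thereby obtained~\eqref{eq:traff} for every
distribution. To our knowledge, this is still the best general bound.
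The sequel~\cite{Traff24} supplies full correctness proofs and computes
the schedules faster, with unchanged communication time. Recently,
Yang~\cite{Yang27} determined the bandwidth term of irregular allgather
on Eulerian networks, in a fluid model with $\alpha=0$.

In this paper we prove matching upper and lower bounds that depend on
the distribution. Let $R(W)$ be the least number of rounds of a
schedule with volume at most $m+W$. For $W>0$ define
\begin{equation}
  \label{eq:levels}
  U_0=0,\qquad U_{k+1}=W+\sum_{r=0}^{p-1}\min(m_r,U_k),\qquad
  K(W)=\min\{k: U_k\geq\max_r m_r\}.
\end{equation}
We show that $R(W)=O(qK(W))$ for all distributions and all $p\geq 3$.
For $p\geq 6$ this is optimal if there are at most $p/3$ sources or
$W\geq 3m/p$ (Theorem~\ref{thm:order}). If there are at most $p/q$
sources or $W\geq 2q^{3/2}m/p$, the ratio $R(W)/(qK(W))$ tends to $1$
as $p$ and $K(W)$ grow (Theorem~\ref{thm:sharp}). The bound
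of~\cite{Traff22} corresponds to $K(W)=\ceiling{m/W}$, which is the
value for one source. For two equal sources, $K(W)$ is only about
$\log_2(m/W)$, and the square root in~\eqref{eq:traff} turns into a
logarithm.

Such a result requires rounds of different sizes. With at most $p/3$
sources, some processor without data receives nothing in the first
round. So $R$ rounds of equal size have volume at least $m+m/R$ and
take time at least $\beta m+2\sqrt{\alpha\beta m}$. Growing chunk
sizes are a known way of hiding start-up costs in divisible load
scheduling~\cite{Casanova05}. The difficulty here is that a processor
that is not a source may leave only $W$ units of its receive capacity
unused in total, while the rounds become exponentially larger than $W$.
Our main tool, Lemma~\ref{lem:stages}, overcomes this by withholding
part of one large round and using the withheld data to fill later idle
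time, whichever processors happen to communicate.

\section{Rounds and Volume}

We rank the processors such that $m_0\geq m_1\geq\cdots\geq
m_{p-1}\geq 0$, with $m_0>0$. The sizes are known to all processors.
Ranks are taken modulo $p$, logarithms are to base $2$ unless
indicated, and all hidden constants are absolute. A schedule has round
sizes $b_1,\ldots,b_R$. A message in round $t$ consists of at most
$b_t$ units of data that its sender holds when the round starts. Data
can be divided arbitrarily and packed freely, but are not encoded. We
write $V_t=b_1+\cdots+b_t$, and $V_t=0$ for $t\leq 0$.

Let $F(x)=\sum_r\min(m_r,x)$ and $G(x)=W+F(x)$, so that
$U_{k+1}=G(U_k)$, and let $\delta=m-m_0$. Both functions are
nondecreasing and concave, they have slope at least $1$ on $[0,m_0]$,
and
\begin{equation}
  \label{eq:G}
  W+2\min(x,m_1)\leq G(x)\leq x+W+\delta,
\end{equation}
with equality on the right for $m_1\leq x\leq m_0$. The number $K(W)$
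is nonincreasing in $W$, and it cannot drop quickly.

\begin{lemma}
  \label{lem:scale}
  For $c\geq 1$ it holds that $K(W)\leq\ceiling{cK(cW)}$.
\end{lemma}
\begin{proof}
  Since $F(cx)\leq cF(x)$, the sequence~\eqref{eq:levels} for $cW$ is
  at most $c$ times the sequence for $W$. Thus $U_k\geq m_0/c$ for
  $k=K(cW)$. Let $l=\ceiling{ck}$. If $U_l<m_0$, the differences
  $U_{j+1}-U_j$ are nondecreasing for $j<l$, because $F$ has slope at
  least $1$ there. Then $U_l\geq(l/k)U_k\geq m_0$, a contradiction.
\end{proof}

We use the following facts from~\cite{Traff22}; for proofs,
see~\cite[Section~2]{Traff24}. A round is \emph{circulant} if all its
messages go from some $r$ to $r+d$ for one common skip $d\neq 0$.
\begin{itemize}
\item[(T1)] For all $p\geq 2$ and $n\geq 1$, a root can broadcast $n$
  blocks in $n-1+q$ circulant rounds, with one block per message and no
  message to the root. If $n-1$ is a positive multiple of $q$, each
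  non-root processor receives exactly one block during the first $q$
  rounds. This \emph{baseblock} is one of the first $q$ blocks.
\item[(T2)] By cutting every contribution into $n$ equal blocks and
  running these broadcasts together, any allgather problem of total
  size $m$ is solved in $n-1+q$ circulant rounds of size $m/n$.
\end{itemize}

\subsection{The lower bound}
\label{sec:lower}

The recurrence~\eqref{eq:levels} has a simple meaning. At most
$F(V_t)$ different units have left the sources after round $t$. What
leaves later needs about $q$ rounds to reach a typical processor, and
this processor must not fall more than about $W$ units behind. This
suggests $V_{t+q}\leq G(V_t)$. However, a few processors get new data
much sooner, which matters when the rounds grow quickly. We account
for them with a convex potential.

Fix an integer $s$ with $2\leq s\leq p/3$, and a schedule with $R$
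rounds and volume at most $m+W$. By enlarging the last round we may
assume that $V_R=m+W$. Put $W'=W+m_s$. In this argument, $G$, $U_k$ and
$K$ are taken with $W'$ in place of $W$.

Call the $N=p-s$ processors $s,\ldots,p-1$ \emph{observers}. After
round $t$, an observer holds at least $m-(V_R-V_t)=V_t-W$ units, and at
least $V_t-W'$ of these stem from other processors. A unit of source
$r$ held by another processor has left $r$ in some round $u\leq t$, and
has then followed a chain of messages in increasing rounds. By the end
of round $t$, the chains starting with the message that $r$ sends in
round $u$ reach at most $2^{t-u}$ processors. Summed over the observers
other than $r$, the amount of data held from source $r$ is therefore at
most $N\min(m_r,\tilde V_t)$, where
\[
\tilde V_t=\sum_{u\leq t}b_u\min(1,2^{t-u}/N)=\sum_{j\geq 0}\pi_jV_{t-j}
\]
and the weights are defined by $\pi_0+\cdots+\pi_j=\min(1,2^j/N)$. The
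weights are nonnegative and sum to $1$, with $\pi_0=1/N$ and
$\pi_j\leq 2^{j-1}/N$ for $j\geq 1$. Summing over $r$ and dividing by
$N$ gives
\begin{equation}
  \label{eq:count}
  V_t\leq G(\tilde V_t).
\end{equation}

For $0\leq x\leq m+W'$, let $g(x)$ be the least $x'\geq 0$ with
$G(x')\geq x$. This function is zero on $[0,W']$, and on $[W',m+W']$ it
is the inverse of the concave function $G$ on $[0,m_0]$. It is thus
convex and nondecreasing, and $g(x)\leq\max(0,x-W')$. With $g^k$
denoting the $k$th iterate, define
\[
\psi(x)=\max_{k\geq 0}s^kg^k(x)=\max\bigl(x,\,s\,\psi(g(x))\bigr).
\]
Only finitely many iterates are nonzero. The function $\psi$ is convex
and nondecreasing, with $\psi(0)=0$ and $\psi(x)\geq x$.

By~\eqref{eq:count} we have $g(V_t)\leq\tilde V_t$. Since $m_r\leq W'$
for $r\geq s$, and $U_2=W'+F(W')$, inequality~\eqref{eq:count} also
gives $V_t\leq W'+\sum_{r\geq s}m_r+s\tilde V_t\leq U_2+s\tilde V_t$.
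These two bounds and Jensen's inequality yield the linear recurrence
\[
\psi(V_t)\leq U_2+s\,\psi(\tilde V_t)\leq
U_2+s\sum_{j\geq 0}\pi_j\psi(V_{t-j}).
\]
For $\lambda=2+4s/N$ we have
\[
s\sum_{j\geq 0}\pi_j\lambda^{-j}\leq
\frac{s}{N}\Bigl(1+\frac{1}{\lambda-2}\Bigr)=\frac{s}{N}+\frac14\leq\frac34 .
\]
So $Z=\max_{0\leq t\leq R}\psi(V_t)\lambda^{-t}$ satisfies $Z\leq
U_2+3Z/4$, and hence $\psi(V_R)\leq 4U_2\lambda^R$. If $K\geq 3$, then
$V_R\geq m_0>U_{K-1}$ and $g^{K-3}(U_{K-1})=U_2$, so that
$\psi(V_R)\geq s^{K-3}U_2$. It follows that $s^{K-3}\leq 4\lambda^R$,
which is trivially true also for $K<3$. We have proved the following.

\begin{theorem}
  \label{thm:lower}
  For every distribution, every $W>0$ and every integer $s$ with
  $2\leq s\leq p/3$,
  \[
  R(W)\geq\frac{(K(W+m_s)-3)\log s-2}{1+\log\frac{p+s}{p-s}} .
  \]
\end{theorem}

\subsection{Removing idle time}

From now on $p\geq 3$. Call a round \emph{closed} if empty messages
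can be added such that every processor sends to exactly one other
processor and receives from exactly one other processor, its
\emph{from-processor}. We always regard one such completion as fixed.
Circulant rounds and rounds with $p$ messages are closed. So are
rounds with at most $p-2$ messages: these messages form cycles and at
least two paths (possibly single processors), and the paths can be
joined into one cycle.

\begin{lemma}
  \label{lem:fill}
  Consider a sequence of closed rounds. Suppose that at the start of
  every round $t$, every processor and its from-processor together hold
  at least $V_t-W$ different units. Then the contents of the messages
  can be changed, with the same partners and round sizes, such that
  every processor holds at least $V_t-W$ units after every round $t$.
\end{lemma}
\begin{proof}
  We use induction on $t$, and maintain also that each processor holds
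  everything it would hold in the original schedule. In round $t$, the
  from-processor of $r$ sends the part of the original message that $r$
  lacks. It adds further data that $r$ lacks, until the message has
  $b_t$ units or it has no such data left. In the first case $r$ gains
  $b_t$ new units. In the second case $r$ ends up with everything that
  the two processors held together.
\end{proof}

We will partition the data into \emph{layers} $1,2,\ldots$ and handle
these one after the other. \emph{Stage} $i$ is a sequence of closed
rounds after which all processors hold layer $i$. It sends only data
of layers $i$ and $i+1$, and in its last round only data of layer $i$.
Consider a stage whose layer has size $D$ and whose last round has size
$z$. We say that it has \emph{cost} $w\geq 0$ and \emph{credit}
$\gamma\geq 0$ if the following holds.
\begin{itemize}
\item[(S1)] At the start of each round but the last, every processor
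  and its from-processor together hold at least $x-w$ units of the
  layer, where $x$ is the volume of the stage up to and including that
  round.
\item[(S2)] The volume of the stage is at most $D+w+z/12-\gamma$.
\end{itemize}
Any stage of volume at most $D+w$ has cost $w$ and credit $z/12$ (and
any smaller credit). Indeed, after volume $x$, every processor must
hold $x-w$ units of the layer in order to finish, and it or its
from-processor held these units when the round started.

\begin{lemma}
  \label{lem:stages}
  Suppose that the costs $w_i$ and credits $\gamma_i$ of the stages
  satisfy
  \[
  w_i\leq W+\sum_{j<i}(\gamma_j-w_j)\qquad\text{for all }i.
  \]
  Then the allgather problem can be solved with volume $m+W$ in one
  round more than the stages have in total.
\end{lemma}
\begin{proof}
  We first use the standard inner product construction of pairwise
  independent sets. Choose colors $\chi(r)\in\{0,1,2\}$ with
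  $\chi(r)\neq\chi(r+1)$ for all $r$, and distinct nonzero vectors
  $e_r\in\mathbb{F}_2^{q+1}$. In the set of \emph{labels}
  $\Lambda=\{0,1,2\}\times\mathbb{F}_2^{q+1}$, let
  $A_r=\{(\chi(r),x):\langle e_r,x\rangle=1\}$. Then
  \[
  |A_r|=|\Lambda|/6,\qquad
  |A_r\cap A_{r'}|\leq|\Lambda|/12\quad(r\neq r'),\qquad
  A_r\cap A_{r+1}=\emptyset .
  \]
  Cut the data into finitely many fragments such that all
  contributions, layers and messages are unions of fragments. Cut each
  fragment into $|\Lambda|$ equal parts, one for each label.

  Let $D_i$ and $z_i$ be the sizes of the layer and of the last round of
  stage $i$. In this last round, omit from the message to each
  processor $r$ the parts with a label in $A_r$. The size of the round
  drops to $5z_i/6$. No later message is affected, since layer $i$ is
  not sent again. All that $r$ now lacks of layer $i$ lies in its last
  message and has a label in $A_r$. Hence \emph{any} two different
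  processors together hold at least $D_i-z_i/12$ units of the layer,
  and processors $r$ and $r+1$ together hold all of it. By (S2), the
  shortened stage has volume at most
  $(D_i-z_i/12)-(\gamma_i-w_i)$.

  Let $V$ be the total volume of the shortened stages before stage $i$.
  By summation, any two different processors together hold at least
  $V+\sum_{j<i}(\gamma_j-w_j)\geq V+w_i-W$ units of the earlier layers.
  Together with (S1), this gives the hypothesis of
  Lemma~\ref{lem:fill} for all rounds of stage $i$ but the last. At the
  start of the last round, a processor and its from-processor together
  hold all of layer $i$, and the shortened stage has volume at most
  $D_i+w_i$. So the hypothesis holds for this round too.

  In particular, the total volume is at most $m+W$. Append a round in
  which $r+1$ is the from-processor of $r$, and choose its size to make
  the volume exactly $m+W$. These two processors together hold all $m$
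  units, so Lemma~\ref{lem:fill} applies to the whole sequence and
  leaves every processor with $m$ units.
\end{proof}

\subsection{Spreading a layer}

Most of our stages follow the familiar plan of a scatter followed by a
regular allgather, see~\cite{Chan07}. To take about $q$ instead of $2q$
rounds, we scatter to only a few processors and then replicate. A layer
of size $D$ is laid out on a circle and cut into $p$ \emph{slots} of
size $D/p$. The \emph{first $k$ slots of processor $r$} are the slots
$r,\ldots,r+k-1$, modulo $p$.

\begin{lemma}
  \label{lem:spread}
  Let a layer of size $D>0$ consist of $n$ pieces of size at most $y$,
  held by $n$ different processors, and let $\ell\in\{1,\ldots,p\}$.
  For a suitable layout, every processor can be given its first $\ell$
  slots in at most
  \[
  q+\min(q,\log(ny/D))+\log q+10
  \]
  closed rounds of total volume at most $48y+\ell D/p$. The inequality
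  in (S1) holds in all these rounds with $w=48y$.
\end{lemma}
\begin{proof}
  Let $N$ be the largest power of two not exceeding $\max(1,D/(2y))$.
  Then $D/N<4y$ and $N\leq\max(1,n/2)\leq p/2$. Let $C\geq N$ be the
  largest power of two not exceeding $\min(p/2,2qN)$. Messages from a
  processor to itself are skipped.

  \emph{Step 1.} Number the pieces and their holders $0,\ldots,n-1$ by
  nonincreasing size. For each power of two $d$ with $N\leq d<n$, in
  decreasing order, each holder $i$ with $d\leq i<2d$ sends all it has
  collected to holder $i-d$. This message consists of the pieces
  $i,i+2d,i+4d,\ldots$. Each of them is at most the average of the $d$
  pieces just before it, so the message has at most $D/d$ units. The
  step has volume at most $2D/N$ and takes $\ceiling{\log n}-\log
  N\leq\min(q,\log(ny/D))+3$ rounds. It leaves $N$ \emph{bins}, the
  residue classes modulo $N$, whose sizes differ by at most $y$ because
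  the pieces are sorted. Either $N=1$ or $y\leq D/(2N)$, so all bins
  have sizes between $D/(2N)$ and $3D/(2N)$.

  \emph{Step 2.} Lay out the bins one after the other, and cut the
  circle into $N$ equal \emph{cells}, starting at slot $0$. A bin
  overlaps at most three cells and a cell at most three bins. By
  K\H{o}nig's theorem, the edges of a bipartite graph of maximum degree
  $\Delta$ split into $\Delta$ matchings. So three rounds of size $D/N$
  bring cell $i$ to holder $i$ for all $i<N$.

  \emph{Step 3.} Each holder of a cell passes half of it to a new
  holder, and this is repeated until there are $C$ equal cells. This
  takes $\log(C/N)\leq\log q+1$ rounds and volume at most $D/N$.

  \emph{Step 4.} Let group $j$ consist of the processors $r$ with
  $jp/C\leq r<(j+1)p/C$. It has between $1$ and $2^q/C$ members. Two
  rounds of size $D/C$ bring cells $j$ and $(j+1)\bmod C$ to one member
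  of group $j$, for all $j$. This member broadcasts both cells to its
  group along a binomial tree, in $q-\log C$ rounds of size $2D/C$.
  Either $C>qN$, or $C>p/4$ and then $q-\log C\leq 2$. In both cases
  the step has volume at most $6D/N$.

  So far the volume is at most $12D/N<48y$, so (S1) is trivial. No
  round has more than $\floor{p/2}\leq p-2$ messages. Every processor
  now holds its first $\floor{p/C}\geq p/(2C)$ slots.

  \emph{Step 5.} We finish by doubling as in~\cite{Bruck97}. Starting
  with $k=\floor{p/C}$, and as long as $k<\ell$, processor $r$ receives
  from processor $r+k$ the first $\min(k,\ell-k)$ slots of that
  processor, and $k$ increases by this number. There are at most $\log
  C+1$ such circulant rounds. After each of them, every processor holds
  $k$ slots while the volume of this step is less than $k$ slots. This
  gives (S1) and the volume bound. Adding up the rounds completes the
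  proof.
\end{proof}

\subsection{An algorithm for all distributions}

We use three kinds of stages, with a parameter $P$. Let $\rho_r$ be the
amount of data of processor $r$ that has not yet been put into a layer.

\emph{Stage A: many sources.} The layer has $\min(\rho_r,y)$ units from
each processor $r$, where $y=P/4800$. Let $D$ be its size. Apply
Lemma~\ref{lem:spread} with $\ell=\ceiling{p/2}$. In a last round,
processor $r$ gets the other $\floor{p/2}$ slots from processor
$r+\ell$. The volume is at most $D+48y$, and $z\geq D/3$. The stage has
$O(q)$ rounds, cost $P/100$ and credit $D/36$.

\emph{Stage B: two sources.} The layer has $P$ units from each of two
processors $a$ and $a'$, cut into halves $X_1,X_2$ and $Y_1,Y_2$,
respectively. Arrange the processors in pairs, one of which is
$(a,a')$. If $p$ is odd, one processor $o$ is left over. The first
members of the pairs form the group of $a$, and the second members the
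group of $a'$. Using (T1) with $100q$ blocks, $a$ and $a'$
simultaneously broadcast $X_1$ and $Y_1$ to their groups, with $o$
joining the group of $a$. They then broadcast $X_2$ and $Y_2$, with $o$
joining the group of $a'$. These rounds are closed, since $a$ and $a'$
receive nothing, and their volume is at most $P+P/100$. Finally, the
members of each pair exchange their data in two rounds of size $P/2$.
For odd $p$, the exchange of $a$ and $a'$ is replaced by the following
two rounds on a triangle.
\begin{center}
  \begin{tabular}{lccc}
    \toprule
    & $a\to o$ & $o\to a'$ & $a'\to a$\\
    \midrule
    First round & $X_2$ & $X_1$ & $Y_1$\\
    Second round & $Y_1$ & $X_2$ & $Y_2$\\
    \bottomrule
  \end{tabular}
\end{center}
With $D=2P$ and $z=P/2$, the stage has $O(q)$ rounds, cost $P/100$ and
credit $D/48$.

\emph{Stage C: the rest.} The layer consists of all $M=\sum_r\rho_r$
remaining units. Use (T2) with $n=\ceiling{100qM/P}$. The volume is at
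most $M+P/100$. The stage has at most $100qM/P+q$ rounds, cost $P/100$
and credit $0$.

\begin{algorithm}
  \caption{Choosing the stages for volume $m+W$. The stages are turned
    into the actual schedule by Lemma~\ref{lem:stages}.}
  \label{alg:stages}
  \begin{algorithmic}[1]
    \State $P\gets W$, and $\rho_r\gets m_r$ for all $r$
    \While{$\sum_r\rho_r>0$}
    \State $D_A\gets\sum_r\min(\rho_r,P/4800)$
    \If{$D_A\geq P$}
    \State Append Stage A
    \ElsIf{two processors have $\rho_r\geq P$}
    \State Append Stage B for two such processors
    \Else
    \State Append Stage C
    \EndIf
    \State Add the size of the layer to $P$ and update the $\rho_r$
    \EndWhile
  \end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:stages} chooses the stages. The balance
$W+\sum_j(\gamma_j-w_j)$ is at least $P/100$ before every stage. This
is true initially, and a Stage A or B has a layer of size $D\geq P$ and
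so increases the balance by at least $D/48-D/100\geq D/100$. As every
stage has cost $P/100$, Lemma~\ref{lem:stages} applies.

It remains to count the rounds. Let $K=K(W)$. Since $P-W$ units have
been put into layers,
\[
G(P)\leq P+\sum_r\min(\rho_r,P)\leq P+4800D_A .
\]
A Stage A or B increases $P$ to at least $\max(2P,P+D_A)\geq
\max(2P,G(P)/4800)$. As $2^{13}>4800$, any $14$ consecutive such stages
take $P$ to at least $G(P)$. Initially $P=U_1$, and no data are left
when $P$ reaches $U_{K+1}=W+m$. So there are at most $14K$ such stages.

If Stage C is reached, then $D_A<P$, and all $\rho_r$ except possibly
the largest, $\rho\leq m_0$, are smaller than $P$. Hence $M-\rho\leq
4800P$, and
\[
W+\delta\leq W+m-\rho=P+M-\rho\leq 4801P .
\]
By~\eqref{eq:G} we have $m_0\leq K(W+\delta)$. Thus $M/P\leq
4801K+4800$, and Stage C takes $O(qK)$ rounds.

For a matching lower bound, let $p\geq 6$ and $s=\floor{p/3}$. If
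$W\geq m_s$, then $K(W+m_s)\geq K(2W)\geq K/2$ by
Lemma~\ref{lem:scale}. Theorem~\ref{thm:lower} and the bound $R(W)\geq
q$ then give $R(W)=\Omega(qK)$. Noting that $m_s\leq m/(s+1)$, we
arrive at the first main result.

\begin{theorem}
  \label{thm:order}
  For $p\geq 3$, every distribution and every $W>0$, it holds that
  $R(W)=O(qK(W))$. If $p\geq 6$ and $W\geq m_{\floor{p/3}}$, then
  $R(W)=\Theta(qK(W))$. The condition on $W$ is met if there are at
  most $p/3$ sources, and also if $W\geq 3m/p$.
\end{theorem}

\subsection{The leading constant}

We now realize almost a full iteration of $G$ in $q+O(\sqrt q)$ rounds.
To this end, the sources hand out the next layer while the current one
is being completed. Assume that $q\geq 10^8$, and let
\[
h=\floor{\sqrt q},\qquad s=\floor{p/q},\qquad B=\floor{p/h},\qquad
J=h-600,\qquad\theta=JB/p .
\]
Then $h\leq hs\leq B$ and $1-601/h\leq\theta<1$. Assume also that
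$W\geq 2\sqrt q\,m_s$ and $W>0$.

\paragraph{The layers.}
Let $S_0=0$ and $S_{k+1}=\theta G(S_k)$. This sequence is
nondecreasing. Let $L$ be the least $k\geq 1$ with $S_k\geq m_1$, which
exists by~\eqref{eq:G}. For $1\leq k\leq L$, layer $k$ consists of the
part of each contribution that lies between positions $S_{k-1}$ and
$S_k$. It has size $D_k=F(S_k)-F(S_{k-1})>0$. With $D_0=W$ and
$y_k=BD_k/p$ we have
\[
S_{k+1}-S_k=\theta D_k=Jy_k\qquad(0\leq k\leq L).
\]
Since $m_s\leq W/(2h)\leq y_0$, the processors $r\geq s$ contribute
only to layer $1$. The remaining $M=\max(0,m_0-S_L)$ units belong to
processor $0$. If $M>0$, they form layer $L+1$.

For $1\leq j\leq J$ let $d_j=2B+(j-1)s$, so that $2B\leq d_j\leq 3B$.
For $0\leq r<s$, call processor $r-d_j$ the $j$th \emph{deputy} of $r$.
These $sJ$ deputies are different from each other and from
$0,\ldots,s-1$.

\paragraph{Stages $1,\ldots,L$.}
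Stage $1$ opens with $J$ circulant rounds of size $y_0$, in which the
processors $r<s$ hand their parts of layer $1$ to their deputies.
Counting also the contributions of the processors $r\geq s$, this layer
then consists of pieces of size at most $2y_0$ at different
processors. For $k\geq 2$, the preceding stage will have left layer $k$
with the deputies, in pieces of size at most $y_{k-1}$. Stage $k$ now
proceeds as follows.
\begin{enumerate}
\item Apply Lemma~\ref{lem:spread} with $\ell=4B$.
\item Perform $J$ rounds of size $y_k$, which is $B$ slots. In round
  $j$, the from-processor of $r$ is $r+d_j$. If this is one of
  $0,\ldots,s-1$, it sends to its deputy $r$ the next $y_k$ units of
  its part of layer $k+1$, or as many as are left. Otherwise it sends
  the next $B$ slots for $r$.
\item In a last round, processor $r$ receives from processor
  $r+(J+3)B$ the first $p-(J+3)B$ slots of that processor.
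\end{enumerate}

Before round $j$ of the second step, a processor holds its first
$(j+3)B$ slots if it has not yet served as a deputy in this step, and
its first $(j+2)B$ slots otherwise. This is true for $j=1$. If it is
true for $j$, then, since $2B\leq d_j\leq(j+2)B$, processor $r+d_j$
holds the slots $r+(j+2)B,\ldots,r+(j+4)B-1$. It can therefore supply
the next $B$ slots for $r$ in either case, and the claim follows for
$j+1$. Moreover, $r$ and $r+d_j$ together hold $(j+4)B$ slots at the
start of round $j$. After the second step, every processor holds its
first $(J+3)B$ slots. As
\[
597B\leq p-(J+3)B\leq 597B+h\leq(J+3)B,
\]
the last round is possible, completes the layer, and has size $z\geq
597y_k$.

Let $w_1=W\geq(J+96)y_0$, and $w_k=48y_{k-1}$ for $k\geq 2$. The volume
of stage $k$ up to and including round $j$ of the second step is at
most $w_k+(j+4)y_k$. Together with Lemma~\ref{lem:spread}, this shows
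(S1) with cost $w_k$. The total volume is at most $w_k+D_k+y_k$, and
$z/12\geq 49y_k$. So (S2) holds with credit $48y_k$.

\paragraph{Stage $L+1$.}
If $M>0$, we finish with the broadcast (T1), but replace its first $q$
rounds, in which most processors are idle. Let $y=y_L$ and $E=Jy$. Cut
the layer into $n=q\ceiling{M/E}+1$ blocks of size $b=M/n\leq E/q\leq
y$. The first $q$ blocks are already with the deputies of processor
$0$, in consecutive pieces of size $y$, of which the last may be
shorter. Group the processors $r\neq 0$ by their baseblocks and choose
a leader in each group. A block overlaps at most two pieces, and a
piece overlaps at most $\min(q,y/b+2)$ of the first $q$ blocks. By
K\H{o}nig's theorem, the leaders can get their baseblocks in at most
$q$ rounds of total volume at most $y+2b\leq 3y$. Each leader cuts its
block into $q$ parts and broadcasts them to its group by (T1). This
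takes at most $2q$ rounds and volume at most $2y$. In each of these
rounds at least two processors receive nothing, so the rounds are
closed.

All non-root processors now have their baseblocks, and the last $n-1$
rounds of (T1) complete the layer. The stage has volume at most $M+5y$,
hence cost $5y_L$, and at most $qM/E+4q$ rounds.

The first stage has cost $W$, and the cost of every other stage is at
most the credit of the stage before it. So Lemma~\ref{lem:stages} gives
a schedule of volume $m+W$.

\paragraph{The number of rounds.}
Let $a_k$ be the number of processors with $m_r>S_k$. For $1<k<L$,
layer $k$ starts out in at most $Ja_{k-1}$ pieces, and $D_k\geq
a_kJy_{k-1}$ with $a_k\geq 2$. The minimum in Lemma~\ref{lem:spread} is
then at most $\log(a_{k-1}/a_k)$, and these terms telescope to at most
$q$. For $k=1$ and $k=L$ we bound the minimum by $q$. Altogether,
\begin{equation}
  \label{eq:rounds}
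  R(W)\leq(q+O(\sqrt q))L+qM/E+O(q).
\end{equation}

We compare $L$ and $M/E$ with $K=K(W)$. Let $K_1\leq K$ be the least
$k\geq 0$ with $U_k\geq m_1$. Let $I=\Omega(h)$ be the largest integer
with $\theta^{I+1}\geq 1/2$. By concavity, $G(cx)\geq cG(x)$ for $0\leq
c\leq 1$. So if $S_k\geq U_l$ and $i\leq I$, then~\eqref{eq:G} gives
\[
S_{k+i+1}\geq\theta^{i+1}G(U_{l+i})\geq\min(U_{l+i},m_1).
\]
Until it reaches $m_1$, the sequence $S_k$ thus needs at most one extra
step for each run of up to $I$ steps of the sequence $U_k$. Therefore
$L\leq(1+1/I)K_1+1$.

Now let $M>0$. By~\eqref{eq:G}, both $S_L$ and $U_{K_1}$ are at most
$m_1+W+\delta\leq 2(W+\delta)$. Since $m_1\leq S_L<m_0$, the bound on
$S_L$ gives
\[
E=\theta(S_L+W+\delta)-S_L\geq(3\theta-2)(W+\delta).
\]
The bound on $U_{K_1}$ gives $M\leq m_0\leq
U_K\leq(K-K_1+2)(W+\delta)$. Hence $M/E\leq(1+O(1/h))(K-K_1+2)$, which
also holds for $M=0$. By~\eqref{eq:rounds},
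\[
R(W)\leq qK+O(\sqrt q\,K+q).
\]
For $q<10^8$ the same estimate follows from Theorem~\ref{thm:order}.

For the lower bound we apply Theorem~\ref{thm:lower} with
$s=\floor{p/q}$, which is allowed for $p\geq 6$. Here $\log s=q-O(\log
q)$, the denominator is $1+O(1/q)$, and $K(W+m_s)\geq(K-1)/(1+1/(2\sqrt
q))$ by Lemma~\ref{lem:scale}. So $R(W)\geq qK-O(\sqrt q\,K+q)$. The
two bounds together are the second main result.

\begin{theorem}
  \label{thm:sharp}
  Let $p\geq 6$, $W>0$ and $W\geq 2\sqrt q\,m_{\floor{p/q}}$. Then
  \[
  |R(W)-qK(W)|=O(\sqrt q\,K(W)+q).
  \]
  The last condition on $W$ is met if there are at most $p/q$ sources,
  and also if $W\geq 2q^{3/2}m/p$.
\end{theorem}

\subsection{Communication time}

For $\alpha,\beta>0$, let $T$ be the infimum of $\alpha R+\beta V$ over
all schedules, and let
\[
\Phi=\inf_{W>0}\bigl(\beta W+\alpha qK(W)\bigr).
\]
The upper bounds on $R(W)$ translate directly into upper bounds on $T$.
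If some processor is not a source, every schedule has volume $V\geq m$,
and we can apply the lower bounds with any $W>V-m$. This yields the
following.

\begin{theorem}
  \label{thm:time}
  For $p\geq 3$ and every distribution, $T\leq\beta m+O(\Phi)$. For
  $p\geq 6$ and at most $p/3$ sources, $T=\beta m+\Theta(\Phi)$. For
  $p\geq 6$ and at most $p/q$ sources, $|T-\beta m-\Phi|=O(\Phi/\sqrt
  q+\alpha q)$.
\end{theorem}

\subsection{Examples}

Table~\ref{tab:K} shows how strongly $K(W)$ depends on the
distribution. For the estimates below, let $Q=2+\beta m/(\alpha q)$.

\begin{table}
  \centering
  \caption{Four distributions with $m=2^{20}$ and $W=1$. To guarantee
    volume $m+W$ by (T2) takes about $(q-1)2^{20}$ rounds in each case.}
  \label{tab:K}
  \medskip
  \begin{tabular}{llr}
    \toprule
    Distribution & $U_1,U_2,\ldots$ & $K(W)$\\
    \midrule
    One source & $1,2,3,4,\ldots$ & $1\,048\,576$\\
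    Two sources, $m_1=1023$ & $1,3,7,\ldots,1023,2047,3071,\ldots$ & $1033$\\
    Two equal sources & $1,3,7,15,\ldots$ & $20$\\
    $32$ equal sources & $1,33,1057,33825$ & $4$\\
    \bottomrule
  \end{tabular}
\end{table}

With $s\geq 2$ sources of equal size, $U_k=W(s^k-1)/(s-1)$ for $k\leq
K(W)$, so $K(W)=\log_s(2+m/W)\pm O(1)$. The choice $W=\alpha q/\beta$
is optimal up to $O(\alpha q)$, since multiplying it by $x\geq 1$ adds
$(x-1)\alpha q$ to the first term of $\Phi$ and saves at most $(\log
x+O(1))\alpha q$ in the second. For $p\geq 6$ and $2\leq s\leq p/q$ we
get
\[
T=\beta m+(1\pm O(q^{-1/2}))\,\alpha q\log_sQ\pm O(\alpha q),
\]
and for $2\leq s\leq p/3$ we get $T=\beta m+\Theta(\alpha q(1+\log_sQ))$.

For an arbitrary distribution, \eqref{eq:G} gives
\[
\frac{m_0}{W+\delta}\leq K(W)\leq
\frac{m_0}{W+\delta}+\log\Bigl(1+\frac{m_1}{W}\Bigr)+2 .
\]
Let $H=\min(\sqrt{\alpha\beta qm_0},\,\alpha qm_0/\delta)$, where the
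second term is infinite for $\delta=0$. Distinguishing the cases
$W\leq\delta$ and $W>\delta$ shows that $\Phi\geq H/2$. Trying
$W=\alpha q/\beta$ and $W=\alpha q/\beta+\sqrt{\alpha qm_0/\beta}$
shows that $\Phi\leq 2H+O(\alpha q\log Q)$. For large $m$, the
square-root term of~\eqref{eq:traff} can thus be beaten by more than a
constant factor as soon as the data outside the largest source amount
to much more than $\sqrt{\alpha qm/\beta}$ units. If $m_0\leq cm$ for a
constant $c<1$, then for $p\geq 3$ and any number of sources,
\[
T\leq\beta m+O\bigl(\alpha q(\log Q+1/(1-c))\bigr).
\]

For a single source, $K(W)=\ceiling{m/W}$ and $\Phi=2\sqrt{\alpha\beta
  qm}+O(\alpha q)$. As a bound in terms of $m$ and $p$ alone,
\eqref{eq:traff} is therefore asymptotically optimal for synchronous
schedules, including the factor $2$.

\section{Open Problems}

When more than $p/3$ processors are sources and $W<m_{\floor{p/3}}$,
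our bounds do not match. Here it matters that a processor need not
receive its own data, and for the regular problem $qK(W)$ is indeed far
too large when $W$ is tiny. What replaces the
recurrence~\eqref{eq:levels} in this range? It would also be
interesting to know whether the error of $O(\sqrt q)$ rounds per
iteration in Theorem~\ref{thm:sharp} can be reduced to $O(\log q)$.

We have not tried to keep the constants small, and have not implemented
the algorithms. Our schedules cut the data finely, are computed
globally, and are not circulant in all rounds. Can the bound $O(qK(W))$
be reached with small constants on the circulant graph
of~\cite{Traff22}, with each processor quickly computing its own part?
Finally, the lower bound uses that all messages of a round are charged
as the longest one, and it makes no claim about asynchronous schedules.

\section{Summary}

For synchronous, $1$-ported communication of divisible data, the
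trade-off between rounds and volume in irregular allgather is governed
by the map $x\mapsto W+\sum_r\min(m_r,x)$. For $p\geq 6$ and at most
$p/3$ sources, volume $m+W$ costs $\Theta(\log p)$ rounds for each
iteration needed to reach the largest contribution. With at most $p/q$
sources it costs $(1\pm o(1))\log p$ rounds per iteration, up to an
additive $O(\log p)$. The square-root overhead of pipelining is
necessary for broadcasting, but can be replaced by an overhead
logarithmic in $m$ whenever a fixed fraction of the data lies outside
the largest source.

\end{document}
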